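# The limits of pre-processing for memoryless quantization of neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maly and Saab quantize a neuron with $N$ weights by pre-processing it with $m$ training samples and then rounding each weight separately. We determine how far their guarantees can be improved by a better pre-processing. Under their constraints, we compute the smallest worst-case error of a continuous pre-processing exactly, for every full-rank data matrix. Their linear program attains it. For Gaussian data and their quantizer range, a logarithmic factor is unavoidable, and we find its sharp constant. If the range is free, every continuous pre-processing still has worst-case relative error at least $m/(4(2^B-1)N)$ at $B$ bits per weight, whatever the data. These bounds hold because continuity forces many weights onto rounding thresholds at once. Finally, for Gaussian data and typical weights, $2^{-B}m/N$ is the optimal rate among all data-independent convex regularizers, separable or not.

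## 1. Introduction

Up to its bias and activation function, a network layer is a map $x\mapsto W^\top x$ with $W\in\mathbb R^{N\times N_1}$. The columns of $W$ are its *neurons*. Let $X\in\mathbb R^{N\times m}$ hold $m<N$ training samples as columns. *Post-training quantization* replaces each neuron $w$ by a vector $q$ over a small alphabet such that $X^\top q\approx X^\top w$.

The simplest quantizer is *memoryless scalar quantization* (MSQ), which rounds each entry to a nearest element of the alphabet. Maly and Saab [6] showed that MSQ becomes competitive after one pre-processing step. They move $w$ along $\ker X^\top$ until all but $m$ entries equal $\pm\|w\|_\infty$, and they round the result with $B$ bits. This gives

$$\|X^\top(w-q)\|_2\lesssim 2^{-B}\sqrt m\,\Gamma(X)\,\|w\|_\infty, \tag{1}$$

where $\Gamma(X)$ is the largest operator norm of an $m\times m$ submatrix of $X$. For Gaussian data, $\Gamma(X)\lesssim\sqrt{m\log N}$, and for generic $w$ they obtain

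$$\frac{\|X^\top(w-q)\|_2}{\|X^\top w\|_2}\lesssim 2^{-B}\sqrt{\frac{m\log N}{N}}. \tag{2}$$

There appears to be much room for improvement. The bound (1) pays for the worst of all $\binom Nm$ submatrices, although the pre-processing has $N-m$ degrees of freedom with which to avoid it. The range $\|w\|_\infty$ of the alphabet could also be changed.

Some restriction is needed to make this a question about pre-processing, since any quantizer can be declared a pre-processing step. Our main restriction is that the pre-processed neuron depends *continuously* on $w$. This holds for both linear programs in [6, Remark 2.5 and Section 2.3.2], for linear maps, and for any fixed number of proximal gradient steps, as used in [13].

### 1.1. Related work

Guarantees similar to (2) are known for path-following algorithms [4, 14, 15]. Saab, Zhang and Zhang [7] recently proved lower bounds that apply to all algorithms. With one scale per neuron and $L$ levels, these are of order $L^{-N/(m-1)}$ times a spectral factor. They are exponentially small in $N/m$ and so do not decide whether (1) or (2) is sharp for MSQ.

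The closest earlier result comes from frame theory. Goyal, Vetterli and Thao [3] show that MSQ of *linear* frame coefficients cannot beat the rate $m/N$, even with nonlinear reconstruction. They count the cells of a hyperplane arrangement. A continuous encoder can reach every codeword, so this count is not available to us. Ranges of order $\sqrt{m/N}$, which we use below, come from Kashin representations [5]. Convex relaxation followed by one-bit rounding is analyzed in [12], for particular regularizers and $m$ proportional to $N$.

Two known ideas lie behind our topological arguments. A tiling of a zonotope by its parallelepipeds uses every basis of its generators (see Shephard [8]), and Theorem 2.2 can be read as a continuous version of this fact. Brouwer-type arguments also show that many cells of a rounding scheme must meet at a point [10]. A different obstruction, for algorithms that are stable under resampling a random matrix, appears in [2].

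### 1.2. Contribution

Let $\delta=1/(2^B-1)$ be the distortion of the uniform $B$-bit alphabet on $[-1,1]$. We prove the following.

- Under the constraints of [6], the factor $\sqrt m\,\Gamma(X)$ in (1) can be lowered to an explicit quantity $\Gamma_*(X)$. No continuous pre-processing lowers it further, for any $X$ (Theorem 2.2).
- With an arbitrary continuous pre-processing and range, the worst-case relative error is at least $\delta m/(4N)$ for every $X$. Some data matrices attain this up to a constant (Theorem 2.4).
- For Gaussian data, $\|w\|_\infty\le1$ and range at most $\|w\|_\infty$, the best continuous scheme has worst-case error $(1+o(1))\,\delta(m-1)\sqrt{2\log(N/m)}$ as $N/m\to\infty$ (Theorem 2.5).
- For Gaussian data and Gaussian weights, the best convex regularizer has relative error of order $\delta m/N$ (Theorem 2.6).

The last item shows that the factor $\sqrt{m\log N/N}$ in (2) can be improved to $m/N$, and that no convex regularizer goes further.

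### 1.3. Notation

Throughout, $N>m\ge2$ and $X$ has rank $m$. Its rows are $r_1,\dots,r_N\in\mathbb R^m$, and $X_T$ consists of the rows indexed by $T$. We call $T$ *independent* if these rows are linearly independent, and a *basis* if also $|T|=m$. We set

$$Z=X^\top[-1,1]^N,\qquad \rho(X)=\min_{\|v\|_2=1}\|Xv\|_1 .$$

The support function of the zonotope $Z$ is $\|Xv\|_1$, so $Z$ contains the centered ball of radius $\rho(X)$.

Gaussian vectors and matrices have independent $\mathcal N(0,1)$ entries. The letters $C,C_0,C_1$ and the symbol $\lesssim$ refer to absolute constants. We write $t_+=\max\{t,0\}$, $\|\cdot\|$ for the operator norm, $\Pi_K$ for the Euclidean projection onto $K$, and $\kappa_n$ for the volume of the unit ball of $\mathbb R^n$.

The alphabet is
$$\mathcal A=\{-1,-1+2\delta,\dots,1\},\qquad \delta=1/(|\mathcal A|-1).$$
The midpoints between consecutive elements are the *thresholds*. A *rounding* of $p\in\mathbb R^N$ is any $a\in\mathcal A^N$ with each $a_i$ nearest to $p_i$. Coordinate $i$ is *tied* if $p_i$ is a threshold. The map $Q$ rounds entrywise with a fixed rule for ties.

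## 2. Limits for quantizing a network layer

We treat a single neuron first and pass to layers in Section 2.5.

**Definition 2.1 (Scheme).** A *scheme* assigns to a neuron $w$ a range $c(w)>0$ and a pre-processed neuron $P(w)\in\mathbb R^N$. Both may depend arbitrarily on $X$. Its error is
$$\operatorname{err}(w)=\max\big\{\|X^\top(w-c(w)a)\|_2:\ a\text{ is a rounding of }P(w)/c(w)\big\}.$$
The scheme is *continuous* if $c$ and $P$ are continuous on $\{w:X^\top w\ne0\}$.

Like (1), this definition asks for a guarantee however ties are broken. Lemma A.4 shows that this convention is inessential: after almost every constant shift of the thresholds, however small, the same errors are approached on open sets of neurons without ties.

Suppose the coordinates in $T$ are tied in $P(w)/c(w)$, and let $s\in\{\pm1\}^T$. Then there are two roundings that differ by $2\delta s$ on $T$ and agree elsewhere. The triangle inequality gives

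$$\operatorname{err}(w)\ \ge\ c(w)\,\delta\,\Big\|\sum_{i\in T}s_ir_i\Big\|_2 . \tag{3}$$

### 2.1. A single neuron with prescribed range

We begin with the setting of [6], normalized so that $c=\|w\|_\infty=1$. Call $P:[-1,1]^N\to[-1,1]^N$ *admissible* if it is continuous and $X^\top P(w)=X^\top w$.

An example is $P(w)=\sigma(X^\top w)$, where

$$\sigma(y)=\arg\min\{b^\top z:\ X^\top z=y,\ \|z\|_\infty\le1\},\qquad y\in Z, \tag{4}$$

is the linear program of [6, Section 2.3.2] with a generic cost vector $b$. By Lemma A.2, $\sigma$ is well defined and continuous. Moreover, its *free* coordinates, those with $|\sigma_i(y)|<1$, form an independent set.

**Theorem 2.2.** *Let*
$$\Gamma_*(X)=\max\Big\{\Big\|\sum_{i\in T}s_ir_i\Big\|_2:\ T\text{ independent},\ s\in\{\pm1\}^T\Big\}\le\sqrt m\,\Gamma(X).$$
*Then, with range $c=1$,*
$$\min_{P\text{ admissible}}\ \sup_{\|w\|_\infty=1}\operatorname{err}(w)=\delta\,\Gamma_*(X),$$
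*and the minimum is attained by (4).*

*Proof.* The rounding error of $\sigma(y)$ is supported on an independent set and has entries in $[-\delta,\delta]$. By convexity of the norm, (4) has error at most $\delta\Gamma_*(X)$.

Now let $P$ be admissible and put $p=P\circ\sigma$. Then $p:Z\to[-1,1]^N$ is continuous and $X^\top p(y)=y$. We claim that for every basis $T$ and every $t\in(-1,1)^T$ there is $y\in Z$ with $p(y)_T=t$.

To see this, set
$$F(y)=\sum_{i\in T}(p_i(y)-t_i)\,r_i .$$
By Brouwer's theorem, the map $y\mapsto\Pi_Z(y-F(y))$ has a fixed point $y$. For $v=-F(y)$, this means $\langle v,y'-y\rangle\le0$ for all $y'\in Z$. Hence
$$\sum_i p_i(y)\langle r_i,v\rangle=\langle y,v\rangle=\sum_i|\langle r_i,v\rangle|,$$
which forces $p_i(y)\langle r_i,v\rangle=|\langle r_i,v\rangle|$ for every $i$. Consequently,
$$-\|v\|_2^2=\langle F(y),v\rangle=\sum_{i\in T}\big(|\langle r_i,v\rangle|-t_i\langle r_i,v\rangle\big)\ge0 .$$
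Thus $F(y)=0$. Since $T$ is independent, the claim follows.

The maximum defining $\Gamma_*(X)$ is attained at a basis $T$, because adding a row with a suitable sign does not decrease the norm. Apply the claim to this $T$, with every $t_i$ equal to the threshold $1-\delta$. The neuron $w=\sigma(y)$ has at most $m<N$ free coordinates, so $\|w\|_\infty=1$. All of $T$ is tied in $P(w)$, and (3) completes the proof. ∎

So the maximum over submatrices in (1) cannot be avoided. Every admissible pre-processing leaves every basis unresolved for some neuron.

Algorithm 1 of [6] need not be continuous, but its worst case is no better. It performs no iteration on a neuron with $m$ tied entries and $N-m$ entries equal to $\pm1$.

### 2.2. A single neuron with arbitrary range

We now drop all constraints on $P$ and $c$ except continuity. The next lemma shows that a scheme which gets the direction of the output roughly right must have many simultaneous ties.

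**Lemma 2.3.** *Let $V\subset\mathbb R^m$ be a subspace of dimension $k+1\ge2$ with unit sphere $S_V$. Let $u_1,\dots,u_N\in\mathbb R^m$ and $\ell_1,\dots,\ell_N\ge0$. Let $p:S_V\to\mathbb R^N$ and $\tau:S_V\to(0,\infty)$ be continuous. Suppose that*

$$\sum_i a_i\,(\ell_i-\tau(v))_+\,\langle u_i,v\rangle>0 \tag{5}$$

*for every $v\in S_V$ and every rounding $a$ of $p(v)$. Then, for some $v\in S_V$, at least $k$ coordinates $i$ with $\ell_i\ge\tau(v)$ are tied in $p(v)$.*

*Proof.* Suppose not. Then there is $h>0$ such that, for every $v\in S_V$:

1. fewer than $k$ indices with $\ell_i\ge\tau(v)$ have $p_i(v)$ within distance $h$ of a threshold;
2. (5) holds for every rounding of every point within $\ell_\infty$-distance $h$ of $p(v)$.

Indeed, otherwise take violations for a sequence $h\to0$. Pass to a subsequence along which $v$ converges and the offending index set or rounding is constant. The limit contradicts our supposition or (5).

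Define the smoothed roundings
$$\bar a_i(v)=\frac1{2h}\int_{-h}^hQ(p_i(v)+x)\,dx .$$
They are continuous in $v$, and $\bar a_i(v)\in\mathcal A$ unless $p_i(v)$ is within $h$ of a threshold. On the unit ball of $V$, set $F(0)=0$ and
$$F(tv)=\Pi_V\sum_i\bar a_i(v)\Big(\ell_i-\frac{\tau(v)}t\Big)_+u_i,\qquad v\in S_V,\ 0<t\le1 .$$
This map vanishes near the origin and is continuous. By property 2 and compactness, $\langle F(v),v\rangle\ge\gamma$ on $S_V$ for some $\gamma>0$. For $y\in V$ with $\|y\|_2<\gamma$, the field $F-y$ points outward on the sphere, so it has a zero by Brouwer's theorem. Hence the image of $F$ contains a ball of dimension $k+1$.

On the other hand, only indices with $\ell_i\ge\tau(v)$ contribute to $F(tv)$. By property 1, the image is covered by the finitely many sets
$$\Big\{\Pi_V\sum_iz_i(\ell_i-x)_+u_i:\ x\ge0,\ z_T\in[-1,1]^T,\ z_{T^c}=a_{T^c}\Big\},\qquad |T|=k-1,\ a\in\mathcal A^N .$$
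Each is a Lipschitz image of a subset of $\mathbb R^k$ and so has measure zero in $V$. This is a contradiction. ∎

**Theorem 2.4.**

(a) *For every $X$, every continuous scheme and every $w_0$ with $X^\top w_0\neq0$, there is a neuron $w\in w_0+\operatorname{range}(X)$ with $\|X^\top w\|_2=\|X^\top w_0\|_2$ and*
$$\frac{\operatorname{err}(w)}{\|X^\top w\|_2}\ \ge\ \frac{\delta m}{4N}.$$

(b) *Whenever $N\ge Cm$, there are a matrix $X$ and a continuous scheme whose relative error is at most $C\delta m/N$ for all $w$ with $X^\top w\ne0$.*

*Proof.* (a) Write $r_i=\ell_iu_i$ with $\ell_i=\|r_i\|_2$ and unit vectors $u_i$. Let $k=\lfloor m/2\rfloor$. The matrix $\sum_iu_iu_i^\top$ has trace $N$, so its $k+1$ smallest eigenvalues are at most $N/(m-k)$. Let $V$ be spanned by corresponding eigenvectors. By Cauchy–Schwarz,

$$\sum_i|\langle u_i,v\rangle|\le\frac N{\sqrt{m-k}}\qquad\text{for } v\in S_V. \tag{6}$$

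Let $R=\|X^\top w_0\|_2$ and
$$w(v)=w_0+X(X^\top X)^{-1}(Rv-X^\top w_0),$$
so that $X^\top w(v)=Rv$. Put
$$c_v=c(w(v)),\qquad p(v)=\frac{P(w(v))}{c_v},\qquad \tau(v)=\frac{2R\sqrt{m-k}}{3Nc_v}.$$

If $\operatorname{err}(w(v))>R/4$ for some $v\in S_V$, we are done. Otherwise every rounding $a$ of $p(v)$ satisfies $\langle X^\top a,v\rangle\ge3R/(4c_v)$. Replacing $\ell_i$ by $(\ell_i-\tau(v))_+$ changes it by at most $\tau(v)$, so (6) gives
$$\sum_ia_i(\ell_i-\tau(v))_+\langle u_i,v\rangle\ge\frac{3R}{4c_v}-\frac{2R}{3c_v}>0 .$$

Lemma 2.3 yields a point $v$ and a set $T$ of $k$ tied coordinates with $\|r_i\|_2\ge\tau(v)$. Averaging over signs shows that $\|\sum_{T}s_ir_i\|_2^2\ge k\tau(v)^2$ for some $s$. By (3),
$$\operatorname{err}(w(v))\ge\frac{2\delta R\sqrt{k(m-k)}}{3N}\ge\frac{\delta R\sqrt{m^2-1}}{3N}\ge\frac{\delta mR}{4N}.$$

(b) For any $X$, consider the continuous scheme
$$c(w)=\frac{\|X^\top w\|_2}{\rho(X)},\qquad P(w)=c(w)\,\sigma\Big(\frac{X^\top w}{c(w)}\Big).$$
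As in Theorem 2.2, it satisfies

$$\frac{\operatorname{err}(w)}{\|X^\top w\|_2}\le\delta\,\frac{\Gamma_*(X)}{\rho(X)} . \tag{7}$$

By Lemma A.1, there is a $C_0m\times m$ matrix $Y$ with $\rho(Y)\ge C_0m/2$ and $\|Y\|\le2\sqrt{C_0m}$. Let $X$ consist of $\lfloor N/(C_0m)\rfloor$ stacked copies of $Y$, padded with zero rows. Then $\rho(X)\ge N/4$. An independent set uses each row of $Y$ at most once, so $\Gamma_*(X)\le\sqrt m\,\|Y\|\lesssim m$. Now apply (7). ∎

Part (a) makes no assumption on the conditioning of $X$ or on the lengths of its rows. It also locates the bad neurons. If $X$ is Gaussian, $N\ge Cm$ and $w_0$ is fixed, then with high probability $\|w-w_0\|_2\lesssim\sqrt{m/N}\,\|w_0\|_2$. In that case a bad neuron lies close to any given one.

### 2.3. Gaussian data

We next show that the logarithm in the Gaussian version of (1) is needed. This remains true if $P$ does not preserve $X^\top w$, and if the range is adaptive and slightly enlarged.

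The matching scheme is the $\ell_\infty$-minimization of [6, Remark 2.5], which can be written as

$$c(w)=\min\{\|z\|_\infty:X^\top z=X^\top w\},\qquad P(w)=c(w)\,\sigma\Big(\frac{X^\top w}{c(w)}\Big). \tag{8}$$

It is continuous, since $c(w)$ is the norm of $X^\top w$ with unit ball $Z$. It also satisfies $c(w)\le\|w\|_\infty$.

**Theorem 2.5.** *For every $\theta\in(0,1)$ there is $\alpha_0>0$ with the following property. Let $X$ be Gaussian, let $\varepsilon\ge0$, and suppose $\alpha:=\varepsilon+m/N\le\alpha_0$. Then, with probability at least $1-\theta^m$, both statements below hold.*

(a) *Every continuous scheme with $c(w)\le(1+\varepsilon)\|w\|_\infty$ has a neuron $w$ with $\|w\|_\infty\le1$ and*
$$\operatorname{err}(w)\ge(1-\theta)\,\delta\,(m-1)\sqrt{2\log(1/\alpha)} .$$

(b) *The scheme (8) satisfies, for all $w$ with $\|w\|_\infty\le1$ and $X^\top w\ne0$,*
$$\operatorname{err}(w)\le(1+\theta)\,\delta\,(m-1)\sqrt{2\log(N/m)} .$$

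*Proof.* We take $\alpha_0$ small enough for each step below.

(a) Let $\Lambda=\log(1/\alpha)$. Define $t$ by $\mathrm P[|g|\ge t]=2\alpha\Lambda$ for $g\sim\mathcal N(0,1)$, so that $t/\sqrt{2\Lambda}\to1$ as $\alpha\to0$. Put
$$S=\{i:|X_{i1}|\ge t\}.$$
By Chernoff's bound, $n:=|S|\ge\alpha\Lambda N\ge\Lambda m$ except with probability $e^{-\Lambda m/4}$.

Condition on the first column of $X$ and write $X_S=(\xi\,|\,G)$. Then $G$ is an $n\times(m-1)$ Gaussian matrix, and $G^\top\operatorname{sign}\xi$ is $\sqrt n$ times a Gaussian vector. Apply Lemma A.1 to these two objects and, separately, to $X$. Except with probability $3e^{-\Lambda m/C}$, we get
$$\|Gv'\|_1\ge\tfrac n2\|v'\|_2,\qquad \|G^\top\operatorname{sign}\xi\|_2\le\tfrac n8,\qquad \tfrac N2\le\|Xv\|_1\le N$$
for all unit vectors $v=(v_1,v')$.

Let $\beta=|v_1|\,\|\xi\|_1\ge n|v_1|$. Testing $X_Sv$ against $\pm\operatorname{sign}\xi$ gives $\|X_Sv\|_1\ge\beta-\frac n8\|v'\|_2$. The triangle inequality gives $\|X_Sv\|_1\ge\frac n2\|v'\|_2-\beta$. Adding twice the first bound to the second yields

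$$\|X_Sv\|_1\ge\tfrac13\big(\beta+\tfrac n4\|v'\|_2\big)\ge\tfrac1{12}\alpha\Lambda N. \tag{9}$$

Now fix a scheme. For a unit vector $v$, let $w(v)$ be $NXv$ clipped entrywise to $[-1,1]$. This is continuous in $v$, and
$$\langle X^\top w(v),v\rangle\ge\|Xv\|_1-1>0.$$
We may assume $\operatorname{err}(w(v))\le m\sqrt{2\Lambda}$ for all $v$, since otherwise (a) holds.

Put $c_v=c(w(v))$, $p(v)=P(w(v))/c_v$ and $D=\alpha N(1+\sqrt{2\Lambda})$. Since $\alpha N\ge m$, every rounding $a$ of $p(v)$ satisfies
$$c_v\langle a,Xv\rangle\ge\|Xv\|_1-D>0 .$$
This has two consequences. First, $\langle a,Xv\rangle\le\|Xv\|_1$ gives $c_v\ge1-2D/N$. Second, $c_v\le1+\varepsilon$ gives $\langle a,Xv\rangle\ge\|Xv\|_1-D-\varepsilon N$. The rows outside $S$ contribute at most $\|X_{S^c}v\|_1$ to this inner product, so by (9),
$$\sum_{i\in S}a_i\langle r_i,v\rangle\ge\|X_Sv\|_1-D-\varepsilon N\ge\alpha N\Big(\frac\Lambda{12}-2-\sqrt{2\Lambda}\Big)>0 .$$

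Apply Lemma 2.3 with $V=\mathbb R^m$, $u_i=r_i$, $\tau\equiv1$, and $\ell_i=2$ on $S$ and $0$ elsewhere. For some $v$, there are $m-1$ tied coordinates in $S$. Taking $s_i=\operatorname{sign}X_{i1}$ in (3) and keeping only the first entry of the sum, we find
$$\operatorname{err}(w(v))\ge(1-2D/N)\,\delta\,(m-1)\,t .$$
Since $D/N\to0$ as $\alpha\to0$, this proves (a).

(b) The point $X^\top w/c(w)$ lies on the boundary of $Z$. As in the proof of Theorem 2.2, the free rows are orthogonal to an outer normal there. They are independent, so there are at most $k=m-1$ of them.

There are at most $(4eN/m)^k$ signed sums of $k$ rows, and each is $\sqrt k$ times a Gaussian vector in $\mathbb R^m$. By Lemma A.1 and a union bound, all of them have norm at most
$$\sqrt{km}+k\sqrt{2(1+\theta)\log(N/m)}\le(1+\theta)\,k\sqrt{2\log(N/m)},$$
except with probability $(4e(m/N)^\theta)^k$. This proves (b).

For small $\alpha_0$, the failure probabilities add up to at most $\theta^m$. ∎

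For $\varepsilon=0$ the two bounds agree, including the constant.

The logarithm is caused by continuity. If the free coordinates of (4) are rounded independently and without bias, the mean squared error is at most $\delta^2m\max_i\|r_i\|_2^2$. For $m\ge\log N$, a discontinuous scheme therefore achieves error $O(\delta m)$ on the whole cube.

### 2.4. Typical neurons

Continuity alone cannot give such bounds for typical neurons, since any quantizer agrees with a continuous scheme outside a set of small measure. Convexity can.

Fix a range $c>0$. A *regularizer* is a proper, lower semicontinuous, convex function $f:\mathbb R^N\to\mathbb R\cup\{\infty\}$ that is infinite outside $[-c,c]^N$ and does not depend on $X$ or $w$. It defines the scheme

$$P(w)=\arg\min\{f(z):X^\top z=X^\top w\}. \tag{10}$$

If there are several minimizers, we take the one of least Euclidean norm. If no feasible $z$ has $f(z)<\infty$, we set $\operatorname{err}(w)=\infty$.

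**Theorem 2.6.** *Let $N\ge Cm$, and let $X$ and $w$ be independent and Gaussian.*

(a) *For every range $c\le\sqrt N$, every regularizer and every $\eta\in(0,1]$,*
$$\mathrm P\big[\operatorname{err}(w)\le\eta\|X^\top w\|_2\big]\le\log\Big(\frac2\eta\Big)\Big(\frac{C\eta N}{\delta m}\Big)^{m-1}+e^{-m}.$$

(b) *For a suitable $c$ of order $\sqrt{m/N}$, and $f(z)=\sum_iz_i$ on $[-c,c]^N$, with probability at least $1-e^{-m}$,*
$$\operatorname{err}(w)\le C\delta\,\frac mN\,\|X^\top w\|_2 .$$

*Proof.* Let $\mathcal E$ be the event that $\rho(X)\ge N/2$ and all singular values of $X$ lie in $[\sqrt N/2,2\sqrt N]$. Given $X$, the vector $y=X^\top w$ has the law of $(X^\top X)^{1/2}g$ with $g\in\mathbb R^m$ Gaussian. On $\mathcal E$, its density is at most $N^{-m/2}$.

Use Lemma A.1 and the bound $\mathrm P[\|g\|_2\le x]\le\kappa_m(2\pi)^{-m/2}x^m$. For a large constant $C_1$, with probability at least $1-e^{-m}/2$, the event $\mathcal E$ holds and

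$$\sqrt{mN}/C_1\le\|y\|_2<R:=C_1\sqrt{mN}. \tag{11}$$

(a) Suppose that (11) holds and $\operatorname{err}(w)\le\eta\|y\|_2$. Then $y$ lies in the set $\Omega$ of Lemma A.3, which applies because $R\ge c\sqrt m$. The probability in question is therefore at most
$$N^{-m/2}\,\mathbb E\operatorname{vol}(\Omega)+e^{-m}.$$
Since $N^{-m/2}\kappa_mR^m\le C^m$, the claim follows from that lemma.

(b) Take $c=2R/N$. On $\mathcal E$ and (11) we have $y\in cZ$. Almost surely, any $m$ rows of $X$ are independent, and so are any $m+1$ rows of $(X\,|\,\mathbf 1)$. Hence $b=\mathbf 1$ is generic in the sense of Lemma A.2, and $P(w)=c\,\sigma(y/c)$.

For almost every $y\in cZ$, the set $T$ of free coordinates has exactly $m$ elements. The dual solution $\lambda$ then satisfies $X_T\lambda=\mathbf 1$, so $T$ determines $\lambda$. For $i\notin T$ we have $\langle r_i,\lambda\rangle\ne1$, so $\lambda$ determines the remaining coordinates. Thus all $y$ with free set $T$ lie in one parallelepiped of volume $(2c)^m|\det X_T|$.

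Call $T$ *bad* if $\|X_T\|>(2+x)\sqrt m$. By Lemma A.1, this has probability at most $e^{-x^2m/2}$. We use $\mathbb E(\det X_T)^2=m!$ and Cauchy–Schwarz. The probability that $\mathcal E$ holds and the free set is bad is at most
$$N^{-m/2}(2c)^m\binom Nm\sqrt{m!}\;e^{-x^2m/4}\le\big(4C_1\sqrt e\,\big)^me^{-x^2m/4}.$$
For a large constant $x$, this is at most $e^{-m}/2$. If $T$ is not bad, then $\operatorname{err}(w)\le(2+x)\,c\,\delta m$. Dividing by the lower bound in (11) completes the proof. ∎

In (a), take $\eta$ to be a small constant times $\delta m/N$. The probability is then exponentially small in $m$ once $m\gtrsim\log\log(N/\delta)$. So a linear objective is optimal up to a constant among all regularizers, including those that couple the weights.

### 2.5. A network layer

One might hope to gain by pre-processing all neurons of a layer jointly. As in [6], let them share one range, and measure the error in the Frobenius norm.

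**Corollary 2.7.** *Among continuous maps $P$ of $[-1,1]^{N\times N_1}$ into itself with $X^\top P(W)=X^\top W$, the smallest worst-case error at range $1$ is $\delta\sqrt{N_1}\,\Gamma_*(X)$. Moreover, every continuous scheme for the whole layer has relative error at least $\delta m/(4N)$ for some $W$.*

*Proof.* Regard $W$ as one neuron for the block diagonal data matrix $I_{N_1}\otimes X$, which has size $NN_1\times mN_1$. Its blocks act on orthogonal subspaces, so $\Gamma_*(I_{N_1}\otimes X)=\sqrt{N_1}\,\Gamma_*(X)$. Now apply Theorems 2.2 and 2.4, noting that the upper bound in Theorem 2.2 holds on the whole cube. ∎

**Remark 2.8.** One case remains open. For Gaussian data and unrestricted range, Theorem 2.4 and (7) place the best worst-case relative error of a continuous scheme between the orders $\delta m/N$ and $\delta(m/N)\sqrt{\log(N/m)}$. We do not know whether the logarithm is needed there.

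## Appendix A. Technical addendum

We first collect standard Gaussian estimates.

**Lemma A.1.** *Let $g\in\mathbb R^m$ and $G\in\mathbb R^{n\times m}$ be Gaussian, with $m,n\ge1$. For $x\ge0$, each of the events*
$$\|g\|_2>\sqrt m+x,\qquad \|G\|>\sqrt n+\sqrt m+x$$
*has probability at most $e^{-x^2/2}$. There is an integer $C_0$ such that, for $n\ge C_0m$, with probability at least $1-e^{-n/C}$, all unit vectors $v$ satisfy*
$$\sqrt n/2\le\|Gv\|_2\le2\sqrt n,\qquad n/2\le\|Gv\|_1\le n .$$

*Proof.* For the Euclidean bounds see [1, 11]. The variable $\sup_v\big|\|Gv\|_1-n\sqrt{2/\pi}\big|$ has mean at most $4\sqrt{nm}$, by symmetrization and contraction. It is a $\sqrt n$-Lipschitz function of $G$, so Gaussian concentration gives the $\ell_1$ bounds. ∎

The next lemma justifies our use of (4). Call $b$ *generic* if it is not orthogonal to any nonzero vector of minimal support in $\ker X^\top$. This excludes finitely many hyperplanes.

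**Lemma A.2.** *For generic $b$ and $y\in Z$, the program (4) has a unique solution. Its free coordinates form an independent set, and $\sigma$ is continuous on $Z$.*

*Proof.* Suppose the free coordinates of a minimizer were dependent. They would contain the support of a kernel vector of minimal support, and a small step along it in one of the two directions would lower the cost. So they are independent.

If there were two minimizers, the free coordinates of their midpoint would contain the support of their difference. This difference is a nonzero kernel vector, which is impossible.

By duality, a point $z$ of the cube solves (4) for $y=X^\top z$ if and only if it minimizes $\langle b-X\lambda,\cdot\rangle$ over the cube for some $\lambda$. Hence $\sigma(Z)$ is a union of faces of the cube and is compact. The continuous bijection $X^\top:\sigma(Z)\to Z$ therefore has a continuous inverse. ∎

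The following estimate is the core of Theorem 2.6. It replaces the count of hyperplane cells in [3] by an integral of principal minors of a Hessian, as in the theory of Hessian measures [9]. Note that the error of (10) depends on $w$ only through $y=X^\top w$.

**Lemma A.3.** *Let $X$ be Gaussian and let $f$ be a regularizer with range $c$. Let $R\ge c\sqrt m$ and $\eta\in(0,1]$. Let $\Omega$ be the set of $y$ with $\|y\|_2\le R$ at which (10) has error less than $\eta R$. Then*
$$\mathbb E\operatorname{vol}(\Omega)\le\kappa_mR^m\cdot2m\log\Big(\frac{6\sqrt m}\eta\Big)\Big(\frac{e\eta N}{\delta(m-1)}\Big)^{m-1}.$$

*Proof.* Put $n=m-1$ and $d(z)=z-cQ(z/c)$.

*Step 1: an integral over multipliers.* As $j\to\infty$, the solutions for $f+\|\cdot\|_2^2/j$ converge to the least-norm solution for $f$. For large $j$, their roundings are roundings of that limit. By Fatou's lemma, we may therefore assume that $f$ is strongly convex.

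Let $f^*$ be the convex conjugate of $f$. Then $\zeta=\nabla f^*$ is Lipschitz and takes values in $[-c,c]^N$. Its derivative $H$ exists almost everywhere and is symmetric and positive semidefinite.

The optimal value in (10) is a convex function of $y$, so it has a subgradient $\lambda$ at almost every $y$ where it is finite. For such $y$, the solution is $z=\zeta(X\lambda)$. The area formula for the map $\lambda\mapsto X^\top\zeta(X\lambda)$ gives
$$\operatorname{vol}(\Omega)\le\int_{\mathbb R^m}\det\big(X^\top H(X\lambda)X\big)\,\mathbf 1\big\{\|X^\top z\|_2\le R,\ \|X^\top d(z)\|_2\le\eta R\big\}\,d\lambda .$$
Here and below, Fubini's theorem ensures that $H$ exists almost everywhere on almost every subspace used.

Take expectations and use polar coordinates. By rotation invariance we may put $\lambda=te_1$. Writing $X=(g\,|\,G)$ and $z=\zeta(tg)$, we obtain

$$\mathbb E\operatorname{vol}(\Omega)\le m\kappa_m\int_0^\infty t^n\,\mathbb E\Big[\det\big(X^\top H(tg)X\big)\,\mathbf 1\{|\langle g,z\rangle|\le R\}\,\mathbf 1\{\|G^\top d(z)\|_2\le\eta R\}\Big]dt. \tag{12}$$

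*Step 2: averaging over $G$.* Fix $t$ and $g$. This fixes $H=H(tg)$ and $d=d(z)$. For Gaussian $\gamma\in\mathbb R^n$, put
$$\psi(x)=\mathrm P[\,x\|\gamma\|_2\le\eta R\,].$$

If $d\ne0$, write $G=d\gamma^\top/\|d\|_2+G'$, where $\gamma=G^\top d/\|d\|_2$ is Gaussian and independent of $G'$. Each $m\times m$ minor of $H^{1/2}X$ is affine in $\gamma$, because $\gamma$ enters through a rank-one term. By Cauchy–Binet, $\det(X^\top HX)$ is convex in $\gamma$. Its spherical mean is therefore nondecreasing in $\|\gamma\|_2$.

The last indicator in (12) is nonincreasing in $\|\gamma\|_2$. Chebyshev's association inequality thus gives
$$\mathbb E_G\big[\det(X^\top HX)\,\mathbf 1\{\|G^\top d\|_2\le\eta R\}\big]\le\psi(\|d\|_2)\;\mathbb E_G\det(X^\top HX).$$
This also holds for $d=0$.

Let $E_T$ have the columns $e_i$, $i\in T$. Expand the minors multilinearly in the columns of $G$, and use $\mathbb E[\det G_T\det G_{T'}]=n!\,\mathbf 1\{T=T'\}$. This gives
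$$\mathbb E_G\det(X^\top HX)=n!\sum_{|T|=n}\det\big((g\,|\,E_T)^\top H\,(g\,|\,E_T)\big).$$
In the term indexed by $T$, we bound $\psi(\|d\|_2)$ by $\psi(\|d_T\|_2)$.

*Step 3: a change of variables.* Fix $T$ and $g_{T^c}$. Let $\bar g$ be $g$ with its entries in $T$ set to zero, and put $U=(\bar g\,|\,E_T)$. Column operations turn the determinant indexed by $T$ into $\det(U^\top HU)$.

Substitute $\mu=(t,tg_T)$, so that $tg=U\mu$ and $d\mu=t^n\,dt\,dg_T$. The map
$$\mu\mapsto U^\top\zeta(U\mu)=(s,z_T),\qquad s=\langle\bar g,z\rangle,$$
has Jacobian $\det(U^\top HU)$. It is the gradient of a convex function, so its fibers are convex. Hence it is injective where the Jacobian is nonzero.

If $|\langle g,z\rangle|\le R$, then
$$|s|\le R+c\sqrt n\,\|g_T\|_2\le R(1+\|g_T\|_2).$$
On this set, the density of $g_T$ is at most $(2\pi)^{-n/2}\exp\big(-\frac12(|s|/R-1)_+^2\big)$. The integral of this bound over $s$ is at most $5R(2\pi)^{-n/2}$.

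We change variables to $(s,z_T)$, sum over $T$, and use $n!\binom Nn\le N^n$. This yields

$$\mathbb E\operatorname{vol}(\Omega)\le5m\kappa_mR\,N^n(2\pi)^{-n/2}\int_{[-c,c]^n}\psi(\|d(z)\|_2)\,dz. \tag{13}$$

*Step 4: the remaining integral.* By periodicity of the rounding error, the integral in (13) equals
$$\delta^{-n}\int_{[-c\delta,c\delta]^n}\psi(\|x\|_2)\,dx .$$
This cube lies in the ball of radius $R$. Bounding the Gaussian density by its maximum gives
$$\psi(\|x\|_2)\le\min\{1,\nu/\|x\|_2^n\},\qquad \nu=\kappa_n(2\pi)^{-n/2}(\eta R)^n\le R^n .$$
Using $\kappa_n\ge(2/\sqrt n)^n$, we find that the integral in (13) is at most
$$\delta^{-n}\kappa_n\nu\big(1+\log(R^n/\nu)\big)\le\delta^{-n}\kappa_n\nu\,n\log(6\sqrt m/\eta).$$
Stirling's formula gives $\kappa_n^2\le(2\pi e/n)^n/(\pi n)$. Inserting both bounds into (13) proves the lemma. ∎

The last lemma shows that a favorable rule for ties cannot give a robust improvement.

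**Lemma A.4.** *Let $c$ and $P$ be continuous on a set $\mathcal W\subset\mathbb R^N$, and put $p=P/c$. For almost every $\xi\in\mathbb R^N$, the following holds for all $w\in\mathcal W$. If $a$ is a rounding of $p(w)+\xi$, then every neighborhood of $w$ contains a nonempty relatively open subset of $\mathcal W$ on which $a$ is the only rounding of $p+\xi$.*

*Proof.* Let $K_a$ be the closed box of points that have $a$ as a rounding. Let $U$ belong to a countable base of $\mathcal W$, and put
$$A=K_a-p(U),\qquad A'=\operatorname{int}(K_a)-p(U).$$
The open set $A'$ has lower density at least $2^{-N}$ at every point of $A$. By Lebesgue's density theorem, $A\setminus A'$ is a null set.

Choose $\xi$ outside all these countably many null sets. If $w\in U$ and $p(w)+\xi\in K_a$, then $\xi\in A$, and hence $\xi\in A'$. So the relatively open set $\{w'\in U:p(w')+\xi\in\operatorname{int}K_a\}$ is nonempty. ∎

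The shifted scheme $(c,P+c\xi)$ is again continuous, so the lower bounds of Theorems 2.4 and 2.5 apply to it. For $\|\xi\|_\infty<\delta$, so does that of Theorem 2.2, by taking $t_i=1-\delta-\xi_i$ in its proof. For almost every such shift, these bounds therefore hold for the supremum of the error under every rule for breaking ties.
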